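# Markovian Avoidance Couplings via Fairness-Constrained Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

An avoidance coupling keeps $k$ simple random walks, which move in turn on the complete graph $K_n$, from ever colliding. It is *Markovian* if every move depends only on the current positions and on whose turn it is. Angel, Holroyd, Martin, Wilson and Winkler constructed Markovian couplings of $\Omega(n/\log n)$ walkers. They asked whether a linear number is possible for every $n$, and whether an upper bound $cn$ with $c<1$ holds. We answer both questions: for every $n$ there is a Markovian avoidance coupling of $n-O(\sqrt{n\log n})$ walkers, with or without loops. Our construction, `Fair-MAC`, treats the walkers like the arms of a restless bandit with per-arm fairness constraints. The number of such constraints is additive over the walkers, so a joint plan has a short description. A small group of walkers stores this description in its own positions, while each of them still performs an exact random walk.

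## 1 Introduction

Avoidance couplings (Angel et al. 2013) model agents that must be individually unpredictable but may never share a resource. Examples include programs that scan ports and transmitters that hop between frequencies (Feldheim 2017). There are $k$ walkers on $K_n$, moving one at a time in a fixed cyclic order. Each walker, viewed alone, must be a simple random walk, and none may step onto an occupied vertex.

However, a general coupling may rely on a coordinator with unlimited hidden memory. Angel et al. therefore concentrated on *Markovian* couplings, in which the positions are the only memory. The restriction matters: two walkers on the looped triangle have an avoidance coupling but no Markovian one. For general $n$, their Markovian construction gives $n/(56\log_2 n)$ walkers, and for $n=2^{d+1}+1$ it gives $(n-1)/2$. The Markovian part of their first open problem asks:

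1. Is there a Markovian avoidance coupling of a linear number of walkers for every $n$?
2. Is the number of walkers in such a coupling at most $cn$ for some $c<1$?

Bates and Sauermann (2019, Section 2.1) again record the first question as open.

Existing constructions do not answer these questions. First, Angel et al. show that their sum and product operations cannot give more than $n/\|n\|$ walkers, where $\|n\|$ is the number of ones in the binary expansion of $n$. Second, Feldheim's coupling of $\lceil n/4\rceil$ walkers keeps a hidden permutation of the vertices, and so is not Markovian. Storing hidden information in the positions faces an obstacle of its own, since every position is overwritten in every round and its law is already prescribed.

We overcome this with a construction that resembles work on restless bandits with fairness constraints (Wang, Xiong, and Li 2023). That work relaxes an instantaneous constraint to an average one, plans with occupancy measures subject to a separate constraint for each arm, and executes the plan in episodes through an index. Here the arms are walkers, and fairness means that each walker receives each trajectory with the correct probability. On one hand, our index lets us fill almost all of the graph. On the other hand, the per-arm form of the constraints gives basic solutions that can be described in $O(\sqrt{n\log n})$ bits. We show that the walkers can carry this many bits without changing their individual laws. The answer to the first question is therefore yes, and the answer to the second is no.

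## 2 Model and Problem Formulation

We first recall avoidance couplings and the Markov requirement, and then state the linear program (LP) used throughout.

### 2.1 Avoidance Couplings

Let $V$ be the vertex set of $K_n$. A simple random walk moves to a uniformly random vertex other than its current one. On the looped graph $K_n^*$, it moves to a uniformly random vertex of $V$.

In each round, walkers $1,\dots,k$ move in this order. Let $X_i(t)$ be the position of walker $i$ after round $t$. We call $(i,t)$ a *visit* and $tk+i$ its *move number*. Two visits by different walkers *conflict* if their move numbers differ by less than $k$. An avoidance coupling satisfies two conditions:

* **Faithfulness:** each process $(X_i(t))_{t\ge0}$ is a simple random walk.
* **Avoidance:** almost surely, conflicting visits use different vertices.

The second condition says that $X_i(t)\ne X_{i'}(t)$ and $X_i(t+1)\neq X_{i'}(t)$ whenever $i<i'$.

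### 2.2 Markovian Avoidance Couplings

A coupling is *Markovian* if the conditional law of each move, given all earlier positions, is a fixed function of the index of the moving walker and the current positions of all walkers. This is the definition of Angel et al. In particular, the walkers have no clock and no stored random bits.

### 2.3 Per-Walker Fairness Constraints

Let $\Xi$ be a finite set of admissible joint outcomes, and let $F_i(\xi)\in\Omega_i$ be the part of $\xi$ received by walker $i$. Given target laws $\mu_i$, a distribution $y$ on $\Xi$ is fair to every walker if

$$
y\ge0,\qquad \sum_{\xi:\,F_i(\xi)=w}y(\xi)=\mu_i(w)\quad\text{for all } i\le k,\ w\in\Omega_i. \tag{1}
$$

This LP may have $\prod_i|\Omega_i|$ variables, but it has only $\sum_i|\Omega_i|$ equality constraints.

## 3 `Fair-MAC` and Its Analysis

### 3.1 The `Fair-MAC` Construction

Throughout the construction, $n$ exceeds a sufficiently large absolute constant. Set

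$$
D=\lceil4\log_2n\rceil,\quad L=\Big\lfloor\sqrt{n/(300D)}\Big\rfloor,\quad m=\lfloor n/L\rfloor,\quad H=L+2,
$$

$$
b=L-23,\quad g=100D,\quad q=m-450D,\quad k=qb,\quad r=gb .
$$

Then $m\ge300DL$, and

$$
n-k\le L+450DL+23m=O(\sqrt{n\log n}). \tag{2}
$$

Divide the walkers into $q$ *teams* of $b$ consecutive walkers. Teams $2,\dots,g+1$ form the *register* $A$, and teams $q-g,\dots,q-1$ form the register $B$. Each register has $r$ walkers.

Divide $V$ into *clusters* $V_a$, $a\in\mathbb Z_L$, of sizes $m_a\in\{m,m+1\}$. The cluster of a simple random walk is a Markov chain with stationary law and kernel

$$
\pi(a)=\frac{m_a}{n},\qquad P(a,a')=\frac{m_{a'}-\mathbf 1(a=a')}{n-1}.
$$

Conversely, one obtains a simple random walk by drawing a cluster path from $P$, and then drawing each vertex uniformly from its cluster with the previous vertex excluded.

> **Algorithm 1: `Fair-MAC`**
>
> 1. *Cluster planning.* For each episode of $H$ rounds, assign the walkers to clusters using the fair index (4).
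> 2. *Vertex planning.* Give each visit a menu of one or two vertices in its cluster.
> 3. In both steps, use basic solutions of (1). The menus are then functions of a Markov chain $S_t$ with few states.
> 4. *Policy execution.* In round $t$, every walker moves to a vertex of its menu. Register $A$ chooses vertices that encode $S_t$, and register $B$ chooses vertices that encode $S_{t+1}$.

**Cluster planning.** Number the rounds of an episode $1,\dots,H$. An *offset* $\theta\in\mathbb Z_L$ *closes* cluster $\theta+h$ in rounds $h$ and $h+1$, for $2\le h\le L+1$. Every cluster is thus closed for two consecutive rounds, which will let us relabel its vertices.

A *core* is a cluster path $w=(w_2,\dots,w_H)$. Let $\mu$ be its law under the stationary chain. Let $U(w)$ be the set of offsets under which $w$ never visits a closed cluster. We use the occupancy measure

$$
z(\theta,w)=\frac1Z\cdot\frac{\mu(w)\,\mathbf 1(\theta\in U(w))}{\max\{|U(w)|,\,L/10\}}, \tag{3}
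$$

where $Z$ makes the total mass one. The *fair index* of cluster $a$ in round $h$ is

$$
\omega(a\mid\theta,w_2,\dots,w_{h-1})=\frac{z(\theta,w_2,\dots,w_{h-1},a)}{\sum_{a'}z(\theta,w_2,\dots,w_{h-1},a')}, \tag{4}
$$

where omitted coordinates are summed out.

A *plan* consists of a start vector $x\in\mathbb Z_L^k$, an offset $\theta$, a *free walker* $f$, and clusters $c_i(h)$ for $1\le h\le H$. With $c_i(0)=x_i$, we require:

* **(P1)** No walker other than $f$ visits a closed cluster.
* **(P2)** In each round, the members of a team other than $f$ visit distinct clusters.
* **(P3)** Each walker other than $f$ visits each cluster at most $D$ times.
* **(P4)** In each round $h$, at most $r/4+1$ members of each register have $c_i(h)=c_i(h-1)$.

The last round of one plan is the start vector of the next. We write $f_j$ for the free walker of episode $j$, and $c_i(t)$ for the resulting cluster path in global time.

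**Vertex planning.** In every episode, place a *cut* for each cluster between its two closed rounds. The visits to cluster $a$ between its cuts in episodes $j$ and $j+1$ form the *period* $(j,a)$. The periods with the same $j$ form *generation* $j$. Visits before the first cuts are discarded.

A visit $(i,t)$ in generation $j$ is *writable* if $i\in A\cup B$, $i\ne f_j$, and $c_i(t)\notin\{c_i(t-1),c_i(t+1)\}$. Given all plans, we require the menus of each individual walker to have the law generated by the following rule.

> **Menu rule.** A writable visit receives a uniformly random two-element subset of its cluster. Any other visit receives one uniformly random vertex of its cluster. If the walker's preceding visit was to the same cluster and was not discarded, the vertex of that visit is excluded. Every draw uses fresh randomness.

The rule is well defined, because consecutive visits by a walker to the same cluster are never writable.

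By (P1), only $f_j$ can visit a cluster immediately before or after its cut in episode $j$. Hence the rule for generation $j$ refers to earlier menus only through at most one excluded vertex per cluster, always for walker $f_j$. We call these vertices the *boundary data*.

**Policy execution.** A fixed map $\varphi$ decodes the positions of a register into a state of the chain $S_t$. While one register moves, the walkers read the state from the other.

**Remark 1.** The index (4) is a ratio of occupancy measures, as in Wang, Xiong, and Li (2023), who build on Xiong, Wang, and Li (2022). It meets the instantaneous constraint (P2) in expectation. Their policy restores an instantaneous constraint by ranking indices. We need exact laws, so we use a random assignment that preserves the indices as probabilities. No theorem from those papers is used here.

### 3.2 Analysis of `Fair-MAC`

**Theorem 1.** *There is an absolute constant $C$ such that, for every $n\ge2$ and every integer $1\le k\le n-C\sqrt{n\log n}$, there is a Markovian avoidance coupling of $k$ walkers on $K_n$.*

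Theorem 2 in Appendix C gives the same conclusion on $K_n^*$ and treats arbitrary loop weights.

Thus the largest Markovian coupling has $(1-o(1))n$ walkers. This also bears on Problems 2 and 3 of Angel et al., which ask whether Markovian couplings are monotone in $n$ and in $k$: a counterexample must have $k\geq n-O(\sqrt{n\log n})$.

We do not determine the optimal number of vacancies. The published upper bound on $k$ is $\lceil n-\log n\rceil$ (Bates and Sauermann 2019). The result is an existence theorem with large constants, and we make no claim that the moves can be computed efficiently.

### 3.3 Proof Sketch of Theorem 1

The proof has three steps: two facts about the constraints (1), the construction of a small hidden chain, and the encoding of that chain in the positions. Complete proofs are in Appendix B.

**Fairness constraints.**

**Lemma 1.** *If (1) is feasible, it has a solution supported on at most $\sum_i|\Omega_i|$ outcomes.*

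To *sparsify* a random outcome means to apply Lemma 1, with $\Xi$ its support and $\mu_i$ its marginals. This preserves the law of each walker's part and every almost sure property.

**Lemma 2.** *Let $W_1,\dots,W_k$ be jointly distributed on finite sets. Suppose that probability laws $\mu_i$ satisfy $(1-1/k)\Pr(W_i=w)\le\mu_i(w)$ for all $i,w$. Then one can replace a single randomly chosen coordinate so that coordinate $i$ has law exactly $\mu_i$ for every $i$.*

**The hidden chain.**

**Lemma 3.** *There is a set $\mathcal X\subseteq\mathbb Z_L^k$ containing the constant vectors, and for each $x\in\mathcal X$ a random plan with start vector $x$, such that:*

*(a) the path of each walker $i$ is distributed as $H$ steps of $P$ from $x_i$;*

*(b) the vector of clusters in the last round belongs to $\mathcal X$;*

*(c) over all $x\in\mathcal X$ together, at most $n^{4H}$ plans have positive probability.*

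*Proof Sketch:* Every index is at most $1/b$, so each team can be sent to distinct clusters. We condition away rare failures and sparsify. The free walker absorbs the resulting error.

**Lemma 4.** *Fix the plans of episodes $j$ and $j+1$ and the boundary data. There is a random array of menus for generation $j$, taking at most $n^{5H}$ values, in which each walker's menus follow the menu rule and conflicting visits receive disjoint menus.*

*Proof Sketch:* We first decide which of each walker's vertices coincide. We realize these coincidences by a greedy coloring, and then permute each cluster uniformly at random.

**Lemma 5.** *There are a time-homogeneous Markov chain $(S_t)_{t\ge0}$ on a set $\mathcal S$ of size $N=n^{40H}$ and maps $M_i:\mathcal S\to2^V$ with the following properties.*

*(a) Almost surely, $M_i(S_t)\cap M_{i'}(S_{t'})=\emptyset$ whenever $(i,t)$ and $(i',t')$ conflict.*

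*(b) Fix $i$. Given the whole chain, choose an element of each $M_i(S_t)$ uniformly and independently. The resulting process is a simple random walk.*

*(c) Almost surely, all menus have size one or two, and all menus outside the registers have size one. In each round, each register has at least $3\log_2N+1$ menus of size two.*

**Encoding the chain.** A *box* is a product of $r$ subsets of $V$, each of size one or two, with at least $3\log_2N+1$ factors of size two. Two points of a box are *opposite* if they differ in every factor of size two.

**Lemma 6.** *There is a map $\varphi:V^r\to\mathcal S$ such that, for every $s\in\mathcal S$, every box contains two opposite points that are both mapped to $s$.*

A register writes $s$ by moving to one of these two points, chosen by a fair coin. Together, its walkers determine $s$. Individually, each makes a uniform choice from its menu, whatever $s$ may be.

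## A Related Work

**Avoidance couplings.** The closest work is Angel et al. (2013), which also uses clusters of vertices and introduced the "waves" of Appendix C. Feldheim (2017) uses random relabeling to add vertices. His couplings are *label-Markovian*, a weaker notion that allows a stored labeling. The upper bound of Bates and Sauermann (2019) applies to all avoidance couplings. Infeld (2016) and Bates and Podder (2020) study other graphs.

**Restless bandits.** Relaxing an instantaneous constraint goes back to Whittle (1988), and occupancy-measure LPs are developed in Altman (1999). The combination of per-arm constraints, episodes and a ratio index also appears in Wang, Xiong, and Li (2023). Herlihy et al. (2023) use marginal-preserving rounding to meet a hard budget in fair restless bandits.

**Small sample spaces and coding.** Lemma 1 is the basic-solution argument used by Koller and Megiddo (1994). Lemma 2 is a residual-measure argument of the kind used in Markov chain splitting (Nummelin 1978). Lemma 6 adapts coding for memories with defective cells (Kuznetsov and Tsybakov 1974; Heegard and El Gamal 1983), with opposite points added to keep every marginal exact. Using positions as collective memory is also familiar for oblivious robots (Das et al. 2015).

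## B Proof of Theorem 1

We use three standard facts.

**Assignment.** Consider a nonnegative $b\times L$ matrix with row sums one and entries at most $1/b$. Its column sums are at most one, so it extends to a doubly stochastic matrix. By the Birkhoff–von Neumann theorem, there is a random injection from rows to columns with the given marginals.

**Counting tail.** Suppose that events $E_\ell$ satisfy $\Pr(\bigcap_{\ell\in I}E_\ell)\le\prod_{\ell\in I}p_\ell$ for every $I$, where $\sum_\ell p_\ell\le\nu$. For an integer $R\ge6\nu$, a union bound gives

$$
\Pr(\text{at least }R\text{ of the events occur})\le \nu^R/R!\le(e\nu/R)^R\le2^{-R}. \tag{5}
$$

**Bounded differences** (McDiarmid 1989). Let $F$ be a function of $p$ independent variables that changes by at most $c$ when one variable changes. Then $\Pr(F\le\mathbb EF-u)\le\exp(-2u^2/(pc^2))$ for $u>0$.

### B.1 Fairness constraints

**Proof of Lemma 1.** A feasible system of linear equations in nonnegative variables has a basic feasible solution. Its support is no larger than the number of equations. The equations of any one walker imply that the total mass is one. ∎

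**Proof of Lemma 2.** Let $\mu_i'$ be the law of $W_i$. By assumption, $\nu_i=k\mu_i-(k-1)\mu_i'$ is a probability law. Choose $f$ uniformly and independently, and replace $W_f$ by a fresh sample from $\nu_f$. Coordinate $i$ then has law $(1-1/k)\mu_i'+\nu_i/k=\mu_i$. ∎

### B.2 Cluster planning

**Proof of Lemma 3.**

*Step 1: the occupancy measure is almost fair.* Every entry of $\pi$ and $P$ is at most $(m+1)/(n-1)\le(1+2/m)/L$. Since $(1+2/m)^{L+1}\le2$, the law $\mu$ is pointwise at most twice the uniform law on cores.

At most two clusters are closed in any round. Under the uniform law, therefore,

$$
\mathbb E|U(w)|\ge L(1-2/L)^{L+1}\ge L/8 .
$$

Changing one coordinate of $w$ changes $|U(w)|$ by at most two. Bounded differences gives

$$
\mu\big(|U(w)|<L/10\big)\le2\exp\Big(-\frac{(L/40)^2}{2(L+1)}\Big)\le n^{-2}.
$$

Hence $Z\ge1-n^{-2}$, and

$$
\sum_\theta z(\theta,w)\le\frac{\mu(w)}{1-n^{-2}}. \tag{6}
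$$

*Step 2: every index is at most $1/b$.* Fix $\theta$ and a prefix of positive mass. Closed clusters have index zero. Let $a,a'$ be open in round $h$, and change $w_h$ from $a$ to $a'$ in a completion of the prefix.

The indicator in (3) does not change. The denominator changes by a factor of at most $1+20/L$. At most two factors of $\mu(w)$ change, each by a factor of at most $(m+1)/(m-1)$. Summing over completions, the ratio of the two indices is at most

$$
\Big(1+\frac{20}L\Big)\Big(\frac{m+1}{m-1}\Big)^2\le1+\frac{21}L .
$$

At least $L-2$ clusters are open, so every index is at most $(1+21/L)/(L-2)\le1/(L-23)=1/b$.

*Step 3: joint cores.* Draw one offset $\theta$ from its marginal under $z$. In each round $h=2,\dots,H$, apply the assignment fact to the indices of each team. Do this independently across teams, given the past.

Given the whole past, each walker's next cluster has law (4). Thus $\theta$ and the core of any one walker have joint law $z$. No walker visits a closed cluster, and teammates visit distinct clusters.

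For a fixed walker and cluster, visits in any $\ell$ specified rounds have probability at most $b^{-\ell}$. By (5) with $\nu=2$, the probability of at least $D$ visits is at most $2^{-D}\le n^{-4}$.

Say that a walker *holds* if it repeats its cluster. Given the past, the expected number of holds in a team in one round is at most one. The probability that more than $b/8$ of its members hold is therefore at most $8/b$. By (5), the probability that this happens in at least $g/8$ teams of a register is at most $2^{-g/8}\le n^{-4}$. Otherwise the register has at most $gb/8+gb/8=r/4$ holds.

Condition on the absence of all these failures, for every walker, cluster, register and transition within the core. This event has probability at least $1-(kL+2H)n^{-4}\ge1-n^{-2}$. Then sparsify, taking each walker's core as its part.

We obtain a law on at most $kL^{H-1}\le n^H$ outcomes, each consisting of an offset and $k$ cores. By (6), each core has law at most $(1-n^{-2})^{-2}\mu$. This joint law does not depend on the start vector.

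*Step 4: connecting to the start vector.* Fix $x$ and the cores. For walker $i$, write $y_i=c_i(2)$ and consider the bridge law

$$
\beta_i(a)=\frac{P(x_i,a)P(a,y_i)}{P^2(x_i,y_i)}\le\frac1L\Big(\frac{m+1}{m-1}\Big)^2\le\frac1b .
$$

Use the assignment fact, independently across teams, to draw the clusters $c_i(1)$ with these marginals.

The estimate on holds from Step 3 applies to each of the transitions $0\to1$ and $1\to2$. Condition on both registers having at most $r/4$ holds in each transition. For every fixed $x$ and cores, this event has probability at least $1-n^{-2}$. Sparsify this conditional law to at most $kL\le n^2$ vectors $(c_i(1))_i$.

*Step 5: exact fairness.* Let $\Pi$ be the matrix whose rows all equal $\pi$, and let $\lambda=1/(n-1)$. Then $P=(1+\lambda)\Pi-\lambda I$, so

$$
P^2=(1-\lambda^2)\Pi+\lambda^2I .
$$

The probability that walker $i$ receives first cluster $a$ and core $w$ is consequently at most

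$$
\frac{\mu(w)}{(1-n^{-2})^3}\cdot\frac{P(x_i,a)P(a,w_2)}{(1-\lambda^2)\pi(w_2)}
\le\frac{P(x_i,a)P(a,w_2)\prod_{h=3}^HP(w_{h-1},w_h)}{1-5n^{-2}} .
$$

Since $5n^{-2}\le1/k$, Lemma 2 applies to the paths of length $H$. Let $f$ be the walker whose path is replaced. This proves (a). Only one path has changed, so (P1)–(P4) hold.

*Step 6: counting.* Take the last-round vectors of the outcomes in Step 3, and change at most one coordinate in every possible way. Let $\mathcal X$ consist of these vectors and the constant vectors. Then (b) holds, and $|\mathcal X|\le n^HkL+L\le n^{H+2}$.

A plan is determined by its start vector, the outcome of Step 3, the outcome of Step 4, and the free walker with its path. The number of plans is at most

$$
n^{H+2}\cdot n^H\cdot n^2\cdot n^{H+1}\le n^{4H}.
$$

This proves (c). ∎

### B.3 Vertex planning

**Proof of Lemma 4.** Generation $j$ lies between round $3$ of episode $j$ and round $H-1$ of episode $j+1$. It therefore spans fewer than $2H$ rounds, and the two plans determine which visits are writable. We first treat a single period $(j,a)$.

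*Step 1: slots and patterns.* Give two *slots* to every writable visit and to every visit of $f_j$. Give one slot to each other visit. For each walker $i$, define a law $\rho_i$ on assignments of vertices of $V_a$ to its slots:

* A visit with two slots receives an independent uniform ordered pair of distinct vertices.
* Visits with one slot follow the menu rule.

These laws do not involve the boundary data, which concern only $f_j$. Each $\rho_i$ is invariant under permutations of $V_a$. Under $\rho_i$, two given slots receive the same vertex with probability at most $1/(m-1)$, since the later one is conditionally uniform on at least $m-1$ vertices.

The *pattern* of an assignment is the partition of the walker's slots into *classes* of equal vertices. Given the pattern, $\rho_i$ is a uniformly random injection from the classes into $V_a$.

*Step 2: drawing the patterns.* Call walkers other than $f_j,f_{j+1}$ *light*. By (P3), a light walker has at most $4D$ slots in the period.

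Draw the patterns independently from the laws induced by the $\rho_i$. Call a slot *repeated* if its class has more than one element. By (P2), at most $q\le m-1$ light walkers visit $V_a$ in a given round. Each has a repeated slot in that round with probability at most $8D/(m-1)$. By (5), the probability that at least $48D$ of them do is at most $2^{-48D}$.

Condition on this happening in no round. That event has probability at least $1-2H2^{-48D}\ge1-1/k$. By Lemma 2, we can restore every pattern law exactly by replacing the pattern of one walker $f'$.

*Mark* all classes of $f_j,f_{j+1},f'$ and all classes with more than one element. Each round contains at most $2(48D+3)\le100D$ slots in marked classes. The number of marked classes is therefore at most $200DH\le m$.

*Step 3: coloring.* We first bound the number of slots of the period in any $k$ consecutive moves. These moves meet at most two rounds and at most $q+1$ pairs (team, round). At most $2g+1$ of these pairs belong to registers.

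The free walkers of the two rounds contribute at most four slots. By (P2), there are at most $q+1$ other visits. Among those, at most $2g+1$ have a second slot because they are writable, and at most one because it belongs to $f_j$. The total is at most $q+2g+7$.

Use the vertices of $V_a$ as colors, and give the marked classes pairwise distinct colors. Every remaining class is a single slot of a light walker. Color these slots in order of move number. For a slot at move $\tau$, avoid the colors of:

* the already colored slots at moves in $(\tau-k,\tau]$;
* the marked slots at moves in $(\tau,\tau+k)$;
* all other already colored slots of the same walker.

The number of forbidden colors is at most

$$
(q+2g+7)+200D+4D=m-46D+7<m,
$$

so a color is always available.

Consider two slots of conflicting visits. If both are marked, they lie in different classes and have different colors. If exactly one is marked, the other avoided its color. If neither is marked, the later one avoided the color of the earlier one. Distinct classes of the same walker also have distinct colors.

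*Step 4: restoring the laws.* Apply an independent uniform permutation of $V_a$ to the colors. Each walker has the correct pattern law and, given its pattern, a uniform injection. Its assignment therefore has law $\rho_i$.

For $i\ne f_j$, the menu of a visit is the set of vertices in its slots. For $f_j$, process the visits in order. From each pair, keep the first entry that the menu rule does not exclude, using the boundary data at the start of the period. The pair is uniform and independent of the excluded vertex. By symmetry, the retained entry is uniform on the permitted vertices.

Thus every walker follows the menu rule in this period, and conflicting visits have disjoint menus.

*Step 5: combining periods.* Carry out Steps 1–4 independently for the $L$ clusters. Then sparsify the whole array, taking all of a walker's menus in the generation as its part. There are at most $(n^2)^{2H}$ such parts per walker. The support therefore has size at most $kn^{4H}\le n^{5H}$. ∎

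### B.4 The hidden chain

**Proof of Lemma 5.** Draw $a$ from $\pi$, and start episode 1 from the constant vector $(a,\dots,a)$. Draw successive plans by Lemma 3. Each cluster path is then a stationary Markov chain with kernel $P$.

Draw successive menu arrays by Lemma 4, with empty boundary data for generation 1. Declare the first round of episode 2 to be time $0$. Every visit from that time onward has a menu.

In round $h$ of episode $j\ge2$, define the state to be

$$
(h,\ \text{plan}_j,\ \text{plan}_{j+1},\ \text{array}_{j-1},\ \text{array}_j),
$$

with times recorded relative to the episodes. The state determines all menus of the round.

For $h<H$, a transition only increments $h$. For $h=H$, it draws $\text{plan}_{j+2}$ from the last round of $\text{plan}_{j+1}$. It then draws $\text{array}_{j+1}$ from these two plans and the boundary data in $\text{array}_j$. This is a time-homogeneous Markov chain.

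There are at most $(m+2)^L\le n^H$ choices of boundary data. Hence at most $n^{8H}\cdot n^H\cdot n^{5H}=n^{14H}$ arrays ever occur. The number of states is at most $Hn^{8H+28H}\le N$. Add unused states to make it exactly $N$.

*(a)* Menus in different clusters are disjoint. Two conflicting visits to the same cluster occur in the same round or in consecutive rounds. If a cut separated them, both would occur while the cluster is closed. By (P1), both would then belong to the same free walker, which is impossible. So they lie in one period, and Lemma 4 applies.

*(b)* Condition on all plans. The menu rule writes the probability of a walker's menus as a product with one factor per visit. A factor refers to an earlier menu only when the preceding visit is in the same cluster, and that visit lies in the same generation or the preceding one.

By Lemma 4, given all earlier arrays, the walker's menus in generation $j$ have the law given by the factors of that generation. Multiplying over generations shows that its entire menu sequence follows the rule.

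Now choose uniformly from each menu. Given the plans, the vertex at time $0$ is uniform in its cluster. Each later vertex, given the earlier ones, is uniform in its cluster with the previous vertex excluded. This conditional law depends only on the walker's own cluster path, which has kernel $P$. The process is therefore a simple random walk.

*(c)* The menus of size two are exactly those of writable visits. Fix a register and a round $t$ of episode $j$. By (P4), at most $2(r/4+1)$ members hold in round $t$ or round $t+1$. At most two others are excluded for being $f_{j-1}$ or $f_j$. The number of writable visits is thus at least

$$
r/2-4=50Db-4\ge30DH+1\ge3\log_2N+1 .
$$

This proves (c). ∎

### B.5 Encoding the chain in the positions

**Proof of Lemma 6.** Choose the values of $\varphi$ independently and uniformly from $\mathcal S$. A box splits into at least $N^3$ disjoint pairs of opposite points. For a fixed $s$, each pair is mapped to $(s,s)$ with probability $N^{-2}$, independently of the others. The probability that no pair works is at most $e^{-N}$.

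There are at most $n^{2r}N$ choices of a box and a state. Since $r\le n$ and $N\ge n^3$, we have $n^{2r}Ne^{-N}<1$. Some map therefore works for all of them. ∎

**Proof of Theorem 1.** Fix $\varphi$, and fix one suitable pair of opposite points for each box and each state. Take the chain of Lemma 5 and two independent fair coins per round. By Lemma 5(c), the menus of each register form a box. Define the positions in round $t$ as follows.

* A walker $i\notin A\cup B$ takes the unique vertex of $M_i(S_t)$.
* Register $A$ uses the first coin to choose between the two fixed points of its box that decode to $S_t$.
* Register $B$ uses the second coin to choose between the two fixed points of its box that decode to $S_{t+1}$.

The positions after round $0$ form the initial configuration.

*Avoidance* follows from Lemma 5(a).

*Faithfulness.* Fix a walker and condition on the whole hidden chain. Whenever its menu has two elements, the two opposite points give it different elements. Its choices are therefore uniform and independent across rounds, and Lemma 5(b) applies.

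*The Markov property.* For a state $s$ that occurs, let $\Gamma_A(s)$ be the uniform law on the two points used by $A$. Let $\Gamma_B(s)$ be the law obtained by drawing a successor $s'$ of $s$, and then choosing uniformly between the two points used by $B$ to encode $s'$. These laws do not depend on time.

At every turn of a round $t\ge1$, the state $S_t$ can be read from the current positions. Until $A$ has finished moving, it is $\varphi$ of the positions of $B$. Afterwards, it is $\varphi$ of the positions of $A$. The index of the moving walker tells which case applies. In particular, a move outside the registers is a function of the current positions and the turn.

Now consider the moment just before a register $R\in\{A,B\}$ begins to move in round $t$. The history of positions is a function of $S_0,\dots,S_t$ and the coins used so far, and it determines $S_t$. The hidden chain is Markov and the next coin is fresh. Given this history, the new position vector of $R$ therefore has law $\Gamma_R(S_t)$.

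It follows that the move of a member of $R$, given all earlier positions, has the law of its coordinate under $\Gamma_R(S_t)$ conditioned on the earlier coordinates. Those coordinates are the current positions of the earlier members of $R$. The state $S_t$ is readable from the other register. The law of the move is thus a fixed function of the current positions and the turn.

This gives a Markovian coupling of $qb$ walkers, and $qb=n-O(\sqrt{n\log n})$ by (2).

*Fewer walkers.* No move depends on a walker outside the registers. Deleting such walkers gives every size from $2r$ to $qb$. Theorem 7.1 of Angel et al. (2013) provides a Markovian avoidance coupling on $K_n$ for every $k\le n/(56\log_2n)$, and on $K_n^*$ for every $k\le n/(8\log_2n)$. Since $r=O(\sqrt{n\log n})$, this covers all smaller sizes when $n$ is large. Finally, increase $C$ so that the statement is vacuous for the remaining finitely many $n$. ∎

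## C `L-Fair-MAC` and Its Analysis

A walk with *loop probability* $\alpha\in[0,1)$ stays in place with probability $\alpha$ and otherwise takes a step on $K_n$. The walk on $K_n^*$ is the case $\alpha=1/n$.

### C.1 The `L-Fair-MAC` Construction

At the start of each round, walker 1 decides with probability $\alpha$ that the round is *idle*. In an idle round, all walkers stay in place. Otherwise they perform the next round of `Fair-MAC`. This is the "staying in waves" of Angel et al. It preserves the Markov property if the other walkers can recognize an idle round from the positions alone.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for every $n\geq 2$. For every $\alpha\in[0,1)$ and every integer $k$ with $C\sqrt{n\log n}\le k\le n-C\sqrt{n\log n}$, there is a Markovian avoidance coupling of $k$ walks with loop probability $\alpha$. On $K_n^*$, one exists for every $1\le k\le n-C\sqrt{n\log n}$.*

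### C.2 Proof of Theorem 2

Idle rounds create no collisions. They are inserted independently, so every walker has the required law. It remains to show that they can be recognized.

Walkers $1$ and $k$ lie outside the registers. Each has a singleton menu and changes its vertex in every round of `Fair-MAC`. Suppose that rounds up to $t-1$ of `Fair-MAC` are complete, and that it is the turn of walker $i>1$.

* If $i\le\max A$, then $B$ decodes to $S_t$. Walker 1 occupies $M_1(S_t)$ in an active round, and does not in an idle round.
* If $i>\max A$, let $s$ be the state decoded from $A$. Then $s=S_t$ in an active round and $s=S_{t-1}$ in an idle round. In either case, walker $k$ still occupies $M_k(S_{t-1})$, which differs from $M_k(S_t)$. So the round is idle exactly when walker $k$ occupies $M_k(s)$.

Both tests use only the current positions and the turn, so the coupling is Markovian.

We may delete any walkers outside $A\cup B\cup\{1,k\}$. This gives every size from $2r+2$ to $qb$. On $K_n^*$, the smaller sizes follow from Theorem 7.1 of Angel et al., stated above. As before, increasing $C$ handles small $n$. ∎
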